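# Physics-Informed Neural Networks: Capturing Shocks with Wide Networks and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for training Physics-Informed Neural Networks (PINNs) do not cover solutions with shocks. For such problems the residual loss is non-convex even as a function of the network output, and Grönwall estimates deteriorate exponentially as the viscosity vanishes. In this work, we prove that gradient descent nevertheless computes entropy solutions in polynomial time. A randomly initialized two-layer network, trained on one fixed loss with a small artificial viscosity, reaches $L^1$ error $\varepsilon$ with width, collocation points and iterations all polynomial in $1/\varepsilon$. The result holds for scalar conservation laws in any fixed dimension, with any smooth flux and any bounded data of bounded variation. It also holds for one-dimensional hyperbolic systems with data of small variation, including the compressible Euler equations. The same method gives viscosity solutions of non-convex Hamilton–Jacobi equations. Sine, Cosine, Tanh and Softplus are all admissible activations.

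## 1 Introduction

Neural networks are now widely used as solvers for differential equations. PINNs [Raissi et al., 2019] minimize the residual of an equation at collocation points, and compressible flow is one of their main testing grounds. Consider a conservation law

$$\partial_tu+\operatorname{div}f(u)=0,\qquad u(0,\cdot)=u_0,\tag{1}$$

for a function $u$ with values in $\mathbb R^n$. Its solutions develop discontinuities even from smooth data. Weak solutions are then not unique, and the physical one is the entropy solution $u^*$. The pointwise residual of Eq. 1 is unsuitable near a shock, so a common practice [Fuks and Tchelepi, 2020] is to minimize the residual of

$$\mathcal D[u]=\partial_tu+\operatorname{div}f(u)-\nu\Delta u\tag{2}$$

with a small viscosity $\nu>0$.

Hosseini Dashtbayaz et al. [2024] asked which widths and activations allow the residual loss to be minimized globally. They studied critical points for linear operators on a finite collocation set. On Burgers' equation they found no consistent gain from width or from Sine, and they left non-linear equations open.

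For Eq. 1, an answer must overcome three difficulties. The loss is non-convex even in the output weights. A small loss on the collocation set must imply closeness to $u^*$. Finally, $\nu$ must tend to zero with the target error, so constants of size $e^{C/\nu}$ would give only exponential training time.

In this work, we resolve all three. Our contributions are the following. (1) We show that wherever the loss is not yet small in the sublevel set containing the initialization, moving towards some function of polynomially bounded $C^3$ norm decreases it at a definite rate (Theorem 1). (2) We deduce that gradient descent, at finite width and with finitely many collocation points, computes $u^*$ in polynomial time (Theorems 2 and 3). This covers the two classical settings in which Eq. 1 is known to be well posed: scalar laws, and one-dimensional systems with small variation. (3) We prove the analogous result for Hamilton–Jacobi equations (Theorem 4).

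## 2 Related Works

### 2.1 Wide Neural Networks

Nguyen and Hein [2017] related the optimality of critical points to the rank of a wide layer. The hidden features of a very wide network move little during training [Jacot et al., 2018; Chizat et al., 2019], and we work in this regime. For non-linear PDEs this does not make the problem linear, since the tangent kernel of the residual still changes [Bonfanti et al., 2024].

Our descent argument adapts the comparison with a reference network used by Ji and Telgarsky [2020], but our reference changes at every step. We construct it from ridgelet representations [Sonoda and Murata, 2017] and random features [Rahimi and Recht, 2008]. The Newton direction is a classical descent direction for least squares, and Lemoine and Münch [2021] used it for the Navier–Stokes equations.

### 2.2 Vanishing Viscosity

Scalar viscous laws are $L^1$ contractions, and Kuznetsov [1976] obtained their rate of convergence to the entropy solution. For one-dimensional systems, Bianchini and Bressan [2005] proved stability uniformly in $\nu$, and Bressan et al. [2012] obtained a rate. Crandall and Lions [1984] treated Hamilton–Jacobi equations. We state these results in the Appendix, where they are used.

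### 2.3 Physics-Informed Neural Networks

Convergence of training is known for linear PDEs [Gao et al., 2023; Jiang et al., 2023; Lyu, 2026]. The closest optimization result is by Sirignano et al. [2026], who prove global convergence for a class of semilinear PDEs.

For conservation laws, the error bound of Mishra and Molinaro [2023] degenerates as shocks form. Weak and entropy-based losses admit $L^1$ error estimates [De Ryck et al., 2022; Cao et al., 2026; Oubarka et al., 2026], but these take the success of the optimizer as given. To our knowledge, no earlier result shows that gradient descent on a PINN loss reaches a discontinuous entropy solution in polynomial time, even for Burgers' equation.

## 3 Global Minimization of the Residual Loss

We first study the loss as a function of the network output, and then follow gradient descent. All proofs are in the Appendix.

### 3.1 Notation and Setup

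Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $Q=[0,1]\times\mathbb T^d$. Other time horizons amount to rescaling $f$. The flux $f=(f_1,\dots,f_d)$ is smooth and compactly supported. Any smooth flux can be cut off outside a neighborhood of the range of $u^*$ without changing $u^*$.

**Assumptions 1.** The activation $\sigma\in C^4(\mathbb R)$ is not affine, and its derivatives of orders one to four are bounded. The data satisfy $\|u_0\|_\infty+\operatorname{TV}(u_0)\le A$ for some $A>0$. One of the following holds.

- **(I) Scalar laws.** $n=1$, while $d$, $f$ and $A$ are arbitrary.
- **(II) Systems.** $d=1$, the matrix $f'(0)$ has $n$ distinct real eigenvalues, and each characteristic field is genuinely nonlinear or linearly degenerate near $0$. Moreover, $A\le A_0$ for a constant $A_0=A_0(f)>0$.

In case (II), $u^*$ is the vanishing viscosity solution of Bianchini and Bressan [2005]. Finite propagation speed makes it well defined for periodic data.

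The network has width $m$ and uses a periodic input embedding [Dong and Ni, 2021]:

$$\hat u_{a,\xi}(t,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma\big(w_j\cdot\gamma(t,x)+b_j\big),\qquad \gamma(t,x)=\frac{(t,\,0,\,\cos2\pi x,\,\sin2\pi x)}{4\sqrt{d+1}}.$$

Here $a_j\in\mathbb R^n$, $\xi_j=(w_j,b_j)$, and $\gamma$ takes values in $\mathbb R^D$ with $D=2d+2$. The zero coordinate only makes $D$ even. The loss is

$$\phi(u)=\int_Q|\mathcal D[u]|^2+\lambda\|u(0)-g\|_Y^2,\qquad \|e\|_Y^2=\int_{\mathbb T^d}\big(|e|^2+\varrho|\nabla e|^2\big).\tag{3}$$

- In case (I), $g=u_0$, $\varrho=0$ and $\lambda=\nu^{-2d-4}$. This is the usual PINN loss, with unsmoothed data.
- In case (II), $g$ is the mollification of $u_0$ at scale $\nu$, $\varrho=A/(A+|g'|)$ and $\lambda=\nu^{12}$.

The training loss $\hat\phi$ replaces each of the two integrals by an average over $N$ independent uniform points, drawn once. We initialize $a^0=0$ and draw $\xi_j^0\sim\mathcal N(0,\omega^2I)$ independently. All weights $\mathcal W=(a,\xi)$ are trained by

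$$\mathcal W^{k+1}=\mathcal W^k-\alpha\nabla\hat\phi(\mathcal W^k).\tag{4}$$

The target loss is $\eta$, and we always assume $0<\eta\le\nu\le\nu_0$. The positive constants $C,c,\nu_0$ depend only on $d,n,f,\sigma,A$. We write $\mathrm{poly}$ for any quantity bounded by $\eta^{-p}$, where $p$ depends only on $d$. Constant factors are absorbed by decreasing $\nu_0$.

Since $\phi(0)\le\lambda A^2$, training starts in the sublevel set

$$\mathcal U=\{u\in C^4(Q):\phi(u)\le4\lambda A^2\}.$$

### 3.2 Residual Loss of a Viscous PINN

Write $P=\partial_t-\nu\Delta$. The affine approximation of $\mathcal D$ at $u$ is

$$\mathcal N_u[v]=\mathcal D[u]+\mathcal D'[u](v-u)=Pv+\operatorname{div}\big(f(u)+f'(u)(v-u)\big).$$

We call a solution of $\mathcal N_u[z]=0$ a *Newton iterate* of $u$. It appears only in the analysis.

**Lemma 1.** *Let $u\in\mathcal U$. Let $\tilde g$ be any smooth function bounded by $A$ in case (I), and let $\tilde g=g$ in case (II). The Newton iterate with $z(0)=\tilde g$ satisfies $\|z\|_\infty\le\Gamma$, where $\Gamma=C\nu^{-d-1}$ in case (I) and $\Gamma=C\nu^{-3}$ in case (II).*

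**Lemma 2.** *Every $u\in\mathcal U$ satisfies*

$$\sup_{t\le1}\|u(t)-u^*(t)\|_{L^1(\mathbb T^d)}\le C\nu^{1/4}+C\sqrt{\phi(u)/\min(1,\lambda)}.$$

**Remark 1.** For systems, uniform stability is available only near solutions of small variation. The loss keeps training in that region. The small value of $\lambda$ forces every $u\in\mathcal U$ to have a tiny residual, and the weight $\varrho$ forces $u(0)$ to have small variation. One fixed loss therefore has an effect similar to the curriculum of Krishnapriyan et al. [2021].

### 3.3 Critical Points of Wide PINNs

**Theorem 1.** *Under Assumptions 1, there is $M=\mathrm{poly}$ with the following property. For every $u\in\mathcal U$ with $\phi(u)\ge\eta/2$, there is $v$ with $\|v\|_{C^3}\le M$ such that*

$$\phi'(u)(u-v')\ge\phi(u)\qquad\text{whenever }\|v'-v\|_{C^2}\le1/M.$$

**Remark 2.** Consider a network of any depth with a linear output layer. Suppose the span of its last hidden layer approximates the $C^3$ ball of radius $M$ to accuracy $1/M$ in $C^2$. Then $u-v'$ can be taken to be a variation of the output weights, so every critical point of $\phi$ in $\mathcal U$ has loss below $\eta/2$. This is a non-linear counterpart of the full-rank condition of Hosseini Dashtbayaz et al. [2024].

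### 3.4 Gradient Descent on Wide PINNs

**Theorem 2.** *Under Assumptions 1, there are exponents $p_1,\dots,p_4$, depending only on $d$, such that the following holds for all $0<\eta\le\nu\le\nu_0$. Let*

$$\omega=\eta^{-p_1},\qquad\alpha=\eta^{p_2},\qquad K=\lceil\eta^{-p_3}\rceil,\qquad m,N\ge\eta^{-p_4}.$$

*With probability at least $1-\eta$, the network $\hat u^K$ obtained after $K$ steps of Eq. 4 lies in $\mathcal U$ and satisfies $\phi(\hat u^K)\le\eta$.*

No relation between $m$ and $N$ is required. Combining this with Lemma 2 gives the main result.

**Theorem 3.** *Under Assumptions 1, let $\varepsilon>0$ be sufficiently small, and train as in Theorem 2 with $\nu=\varepsilon^5$ and $\eta=\nu^{13}$. With probability at least $1-\varepsilon$,*

$$\sup_{t\le1}\|\hat u^K(t)-u^*(t)\|_{L^1(\mathbb T^d)}\le\varepsilon.$$

*The required width, number of collocation points and number of steps are polynomial in $1/\varepsilon$.*

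## 4 On the Choice of Activation Function and Viscosity

Apart from its smoothness, the activation enters only through the next lemma. No derivative of $\sigma$ needs to be bijective. What the proof needs is a large initial scale $\omega$.

**Lemma 3.** *For $\omega\ge1$ there is $\Pi=C(\omega/\eta)^p$, with $p=p(d)$, such that the following holds with probability at least $1-\eta/2$. For all $1\le R\le m^{1/6}$ and all $\xi$ with $\|\xi-\xi^0\|\le R$:*

1. *$\frac1m\sum_j(1+|\xi_j|)^6\le\Pi$, and $\|\hat u_{a,\xi}\|_{C^3}\le\Pi\|a\|$ for every $a$.*
2. *For every $v\in C^3(Q)$ there is $\bar a$ with $\|\bar a\|\le\Pi\|v\|_{C^3}$ and*
$$\|\hat u_{\bar a,\xi}-v\|_{C^2}\le\Big(C/\omega+\Pi\,(R/\sqrt m)^{2/(d+7)}\Big)\|v\|_{C^3}.$$

The viscosity cannot simply be dropped. The failure of the inviscid residual at shocks is well known [De Ryck et al., 2022], and we record a version valid for every architecture.

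**Proposition 1.** *Let $d=n=1$, let $f(u)=u^2/2$ on $[-1,1]$, and let $u_0=-\operatorname{sgn}x$ on $(-\frac12,\frac12)$. If $\varepsilon$ is small and $u\in C^1(Q)$ satisfies $\|u-u^*\|_{L^1(Q)}\le\varepsilon$, then $\|\partial_tu+\partial_xf(u)\|_2^2\ge c/\varepsilon$.*

## 5 Examples

### 5.1 Burgers and Buckley–Leverett Equations

Case (I) needs no convexity of the flux and no information about the shocks. It includes Burgers' equation and the Buckley–Leverett equation studied by Fuks and Tchelepi [2020]. For the viscous equations themselves, Theorem 2 gives a training time polynomial in the Reynolds number $1/\nu$ and in $1/\eta$.

### 5.2 Compressible Euler Equations

Case (II) includes the one-dimensional Euler equations of a polytropic gas, written for the deviation from a constant state of positive density and pressure. The solution may contain interacting shocks, rarefactions and contact discontinuities. A problem of small variation on the line, such as a weak shock tube, reduces on any bounded space-time window to the periodic case by rescaling $(t,x)$ and using finite propagation speed.

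### 5.3 Hamilton–Jacobi Equations

Consider $\partial_tu+H(\nabla u)=0$ on $\mathbb T^d$, with Lipschitz data $u_0$ and viscosity solution $u^*$. The Hamiltonian is smooth and need not be convex. Cutting it off outside the range of $\nabla u^*$, we take it to be compactly supported. Use Eq. 3 with $\mathcal D[u]=Pu+H(\nabla u)$, $g=u_0$, $\varrho=0$ and $\lambda=1$.

**Theorem 4.** *For $\sigma$ as in Assumptions 1, Theorems 1 and 2 hold for this loss. The conclusion of Theorem 3 holds with $\nu=\varepsilon^3$ and $\eta=\nu^{2d+1}$.*

## 6 Conclusion

We have shown that gradient descent on a viscous PINN loss computes entropy solutions in polynomial time. Stability of the PDE bounds the Newton iterates uniformly over a sublevel set. Their smooth approximations then supply descent directions that a wide network can follow.

The exponents are large and grow with $d$, so the result does not show an advantage over classical schemes. It concerns periodic domains and a regime in which hidden features move little. Boundary value problems, feature learning and systems with large data remain open.

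## References

- S. Bianchini and A. Bressan. Vanishing viscosity solutions of nonlinear hyperbolic systems. *Ann. of Math.* 161, 2005.
- A. Bonfanti, G. Bruno and C. Cipriani. The challenges of the nonlinear regime for physics-informed neural networks. *NeurIPS*, 2024.
- A. Bressan, F. Huang, Y. Wang and T. Yang. On the convergence rate of vanishing viscosity approximations for nonlinear hyperbolic systems. *SIAM J. Math. Anal.* 44, 2012.
- J. Cao, B. Li and H. Li. A neural network method for scalar conservation laws with convergence rates for shock waves. arXiv:2604.27458, 2026.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- M. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.* 43, 1984.
- T. De Ryck, S. Mishra and R. Molinaro. wPINNs: Weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws. arXiv:2207.08483, 2022.
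- S. Dong and N. Ni. A method for representing periodic functions and enforcing exactly periodic boundary conditions with deep neural networks. *J. Comput. Phys.* 435, 2021.
- O. Fuks and H. Tchelepi. Limitations of physics informed machine learning for nonlinear two-phase transport in porous media. *J. Mach. Learn. Model. Comput.* 1, 2020.
- Y. Gao, Y. Gu and M. Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. *ICML*, 2023.
- N. Hosseini Dashtbayaz, G. Farhani, B. Wang and C. X. Ling. Physics-informed neural networks: Minimizing residual loss with wide networks and effective activations. arXiv:2405.01680, 2024.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
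- D. Jiang, J. Sirignano and S. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. arXiv:2305.06000, 2023.
- A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby and M. Mahoney. Characterizing possible failure modes in physics-informed neural networks. *NeurIPS*, 2021.
- N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Comput. Math. Math. Phys.* 16, 1976.
- J. Lemoine and A. Münch. A fully space-time least-squares method for the unsteady Navier–Stokes system. *J. Math. Fluid Mech.* 23, 2021.
- Z. Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357, 2026.
- S. Mishra and R. Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating PDEs. *IMA J. Numer. Anal.* 43, 2023.
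- I. Oubarka et al. Weak and entropy physics-informed neural networks for conservation laws. arXiv:2603.24819, 2026.
- A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NeurIPS*, 2008.
- M. Raissi, P. Perdikaris and G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
- J. Sirignano, K. Spiliopoulos and S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.
- S. Sonoda and N. Murata. Neural network with unbounded activation functions is universal approximator. *Appl. Comput. Harmon. Anal.* 43, 2017.

## A Proofs of Lemmas 1 and 2

### A.1 Linear Estimates

On $\mathbb T^d$, or on $\mathbb R$ with $d=1$, consider bounded mild solutions of

$$Py+\operatorname{div}(By)=\operatorname{div}q+F,\qquad y(0)=y_0.\tag{5}$$

The coefficient $B$ is measurable and bounded independently of $\nu$. Let $S(t,s)$ be the solution operator for $q=F=0$. Set

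$$\|y\|_X=\sup_t\big(\|y(t)\|_1+\|y(t)\|_\infty\big),\qquad \|y(t)\|_W=\int_{\mathbb R}e^{-|x|/\nu}|y(t,x)|\,dx.$$

**Lemma 4.** *The following hold on any time interval $[0,T]$ with $T\le1$.*

*(a) If $F=0$, then $\|y\|_\infty\le C\big(\|y_0\|_\infty+\|q\|_\infty+\nu^{-d}\sup_t\|y(t)\|_1\big)$.*

*(b) If $F=0$ and $\|S(t,s)\|_{L^1\to L^1}\le\Lambda$ for all $s\le t$, then $\|y\|_X\le C\Lambda\nu^{-d-1}(\|y_0\|_X+\|q\|_X)$.*

*(c) On $\mathbb R$, there is $C_1$, depending only on the bound for $B$, such that*

$$\sup_t\|y\|_W\le e^{C_1/\nu}\Big(\|y_0\|_W+\sup_t\|q\|_W+\int_0^T\|F\|_W\,dt\Big).$$

*Proof.* For $F=0$, Duhamel's formula is

$$y(t)=e^{\nu(t-s)\Delta}y(s)+\int_s^te^{\nu(t-t')\Delta}\operatorname{div}(q-By)(t')\,dt'.$$

The operator $e^{\nu t\Delta}\operatorname{div}$ has norm at most $C(\nu t)^{-1/2}$ on $L^1$ and on $L^\infty$. Choose $c$ so that, for $t-s\le c\nu$, the integral has norm at most $\frac12(\sup\|y\|+\sup\|q\|)$ in either space. The suprema are over $[s,t]$.

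For (a), take $s=\max(0,t-c\nu)$. If $s>0$, the first term is bounded by $C\nu^{-d}\|y(s)\|_1$. If $s=0$, it is bounded by $\|y_0\|_\infty$. Take the supremum over $t$ and absorb $\frac12\|y\|_\infty$.

For (b), split $[0,t]$ into at most $C/\nu$ intervals $[t_i,t_{i+1}]$ of length at most $c\nu$. Let $y_i^+$ be the value at $t_{i+1}$ of the solution that vanishes at $t_i$. Then $\|y_i^+\|_1\le\sup\|q\|_1$ and

$$y(t)=S(t,0)y_0+\sum_iS(t,t_{i+1})y_i^+.$$

This bounds $\|y(t)\|_1$, and (a) completes the estimate.

For (c), let $t\le\nu$. The heat kernel and the absolute value of its derivative have integrals against $e^{|x|/\nu}$ at most $C$ and $C(\nu t)^{-1/2}$, respectively. On an interval of length $c\nu$ starting at $s$, Duhamel's formula therefore gives

$$\sup\|y\|_W\le C\Big(\|y(s)\|_W+\sup\|q\|_W+\int\|F\|_W\Big).$$

Iterate at most $C/\nu$ times. ∎

Define $q(u)=f'(u)u-f(u)+f(0)$. This function is bounded and Lipschitz, and $q(0)=0$. The Newton iterate solves

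$$Pz+\operatorname{div}(f'(u)z)=\operatorname{div}q(u).\tag{6}$$

Below, $r=\mathcal D[u]$.

### A.2 Scalar Laws

For scalar equations, $S(t,s)$ is an $L^1$ contraction, as one sees by testing with approximations of $\operatorname{sgn}y$. Lemma 4(b) with $\Lambda=1$, applied to Eq. 6, proves Lemma 1.

Let $u^\nu$ solve $\mathcal D[u^\nu]=0$ with data $u_0$. The difference $u-u^\nu$ solves Eq. 5 with $q=0$, $F=r$, and $B$ the average of $f'$ between $u^\nu$ and $u$. Hence

$$\|u(t)-u^\nu(t)\|_1\le\|u(0)-u_0\|_1+\|r\|_{L^1(Q)}\le2\sqrt{\phi(u)}.$$

The estimate $\|u^\nu(t)-u^*(t)\|_1\le C\sqrt{\nu t}\operatorname{TV}(u_0)$ of Kuznetsov [1976] now proves Lemma 2.

### A.3 Systems

Let $\mathcal S_t^\nu$ be the solution map of $\mathcal D[u]=0$ on the line, and let $\mathcal S_t^0$ be its inviscid limit. There are $\delta,L>0$, independent of $\nu$, such that data $v_0,v_1\in L^1(\mathbb R)$ of total variation below $\delta$ satisfy

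$$\operatorname{TV}(\mathcal S_t^\nu v_0)\le L\operatorname{TV}(v_0),\qquad\|\mathcal S_t^\nu v_0-\mathcal S_t^\nu v_1\|_1\le L\|v_0-v_1\|_1,\tag{7}$$

$$\|\mathcal S_t^\nu v_0-\mathcal S_t^0v_0\|_1\le L(1+t)\nu^{1/4}.\tag{8}$$

Eq. 7 is from Theorem 1 of Bianchini and Bressan [2005]. Eq. 8 is the main estimate of Bressan et al. [2012].

**Step 1: a stable reference solution.** Fix $J\ge2C_1+2$, with $C_1$ from Lemma 4(c) for $|B|\le\sup|f'|$. Take $J$ large enough that the data on $[-J,J]$ determine $u^*$ on $[0,1]\times I$, where $I=[-\frac12,\frac12]$. Let $\chi$ be a smooth cutoff equal to one on $[-J,J]$. These choices depend only on $f$.

For $u\in\mathcal U$, we have $\|r\|_2\le2A\nu^6$ and $\|u(0)-g\|_Y\le2A$. Since $\int_{\mathbb T}1/\varrho\le2$, Cauchy–Schwarz gives $\operatorname{TV}(u(0)-g)\le2\sqrt2A$. It follows that

$$\|u(0)\|_\infty+\operatorname{TV}(u(0))\le9A.$$

Regard periodic functions as functions on the line, and let $V(t)=\mathcal S_t^\nu(\chi u(0))$. For small enough $A_0$, Eq. 7 gives $\operatorname{TV}(V(t))<\delta/2$ and $\|V\|_X\le C$.

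Apply Eq. 7 to $V(s)$ and $V(s)+\kappa y$, where $y\in C_c^\infty$. The difference quotient solves Eq. 5 with $q=F=0$. For fixed $\nu$, its coefficient converges uniformly to $f'(V)$ as $\kappa\to0$. Passing to the limit and using density, we conclude that the solution operator for $B=f'(V)$ has $L^1$ norm at most $L$. Lemma 4(b) thus applies to this coefficient.

**Step 2: adding the residual.** Let $U$ solve $\mathcal D[U]=\chi r$ on the line, with $U(0)=\chi u(0)$. It exists in $C([0,1];L^1\cap L^\infty)$ because $f$ is globally Lipschitz. Let $Pe=\chi r$ with $e(0)=0$. The heat semigroup maps $L^2$ to $L^\infty$ with norm at most $C(\nu t)^{-1/4}$, so $\|e\|_X\le C\nu^5$.

The function $U-V-e$ solves Eq. 5 with zero data, $F=0$, $B=f'(V)$ and

$$q=-f'(V)e-\big(f(U)-f(V)-f'(V)(U-V)\big).$$

On every interval $[0,T]$, Lemma 4(b) gives

$$\|U-V\|_X\le C\nu^{-2}\big(\nu^5+\|U-V\|_X^2\big).$$

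The left side is continuous in $T$ and vanishes at $T=0$. For small $\nu_0$, it follows that $\|U-V\|_X\le C\nu^3$ on $[0,1]$.

Let $Z$ solve Eq. 6 on the line, with $U$ in place of $u$ and $Z(0)=\chi g$. Moving $(f'(U)-f'(V))Z$ to the right side gives

$$\|Z\|_X\le C\nu^{-2}\big(1+\nu^3\|Z\|_X\big).$$

Hence $\|Z\|_X\le C\nu^{-2}$.

**Step 3: returning to the torus.** The difference $u-U$ solves Eq. 5 with an averaged coefficient $f'$, with $q=0$, with $F=(1-\chi)r$, and with data $(1-\chi)u(0)$. The last two vanish on $[-J,J]$. Summing over periods in Lemma 4(c) gives

$$\sup_t\|u-U\|_W\le Ce^{(C_1-J)/\nu}.$$

Next, $z-Z$ solves Eq. 5 with $B=f'(u)$, data $(1-\chi)g$, and right side

$$\partial_x\big(q(u)-q(U)+(f'(U)-f'(u))Z\big).$$

The expression in parentheses is bounded by $C\nu^{-2}|u-U|$. Therefore

$$\sup_t\|z-Z\|_W\le C\nu^{-2}e^{(2C_1-J)/\nu}.$$

The weight is at least $e^{-1/(2\nu)}$ on $I$. By the choice of $J$,

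$$\|u(t)-U(t)\|_{L^1(I)}\le Ce^{-1/\nu},\qquad\|z(t)\|_{L^1(I)}\le C\nu^{-2}.$$

Lemma 4(a) on the torus now proves Lemma 1.

For Lemma 2, compare successively $u$, $U$, $V$, $\mathcal S_t^\nu(\chi u_0)$ and $\mathcal S_t^0(\chi u_0)$ on $I$. The last function equals $u^*$ there. By Eqs. 7 and 8, the total error is at most

$$C\big(e^{-1/\nu}+\nu^3+\|u(0)-u_0\|_{L^1(\mathbb T)}+\nu^{1/4}\big).$$

Finally, $\|u(0)-u_0\|_1\le\sqrt{\phi(u)/\lambda}+C\nu$. ∎

## B Proof of Theorem 1

Define

$$\mathcal E(v)^2=\|\mathcal N_u[v]\|_2^2+\lambda\|v(0)-g\|_Y^2.$$

Since $\mathcal D'[u](u-v)=\mathcal D[u]-\mathcal N_u[v]$, Cauchy–Schwarz gives

$$\phi'(u)(u-v)\ge2\phi(u)-2\sqrt{\phi(u)}\,\mathcal E(v).\tag{9}$$

We obtain $v$ by mollifying a Newton iterate. All bounds below are uniform over $u\in\mathcal U$.

**Step 1: energy estimates.** In case (II), set $\tilde g=g$ and $\ell=0$. In case (I), mollifying $u_0$ at scale $s$ produces squared $L^2$ error at most $CA^2s$. We can therefore choose a mollification $\tilde g$ with

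$$\sqrt\lambda\|\tilde g-g\|_2\le\sqrt\eta/100,\qquad\|\tilde g\|_{C^3}\le\mathrm{poly}.$$

In this case let $\ell(t)=e^{\nu t\Delta}(u(0)-\tilde g)$ be the initial layer. It satisfies

$$\|\nabla\ell\|_2\le(\nu\lambda)^{-1/2}\big(\sqrt{\phi(u)}+\sqrt\eta/100\big).\tag{10}$$

Put $u^\sharp=u-\ell$, and let $z$ be the Newton iterate with data $\tilde g$.

Testing $\mathcal D[u]=r$ with $u$ and using that $f$ is bounded gives $\|u\|_2+\|\nabla u\|_2\le\mathrm{poly}$. Thus $\|Pu^\sharp\|_2=\|Pu\|_2\le\mathrm{poly}$. Testing Eq. 6 with $z$ and using Lemma 1 gives $\|\nabla z\|_2\le\mathrm{poly}$. Moreover,

$$Pz=-\sum_if_i'(u)\partial_iz-\sum_if_i''(u)[\partial_iu,z-u].\tag{11}$$

The linear maps $f_i''(u)[\,\cdot\,,z-u]$ are bounded by $C\Gamma$, since $f$ has compact support. Hence $\|Pz\|_2\le\mathrm{poly}$.

Both $u^\sharp(0)$ and $z(0)$ have $H^1$ norm at most $\mathrm{poly}$. In case (II) this uses $\varrho\ge c\nu$. The heat equation estimate

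$$\|\partial_ty\|_2^2+\nu^2\|\nabla^2y\|_2^2\le\|Py\|_2^2+\nu\|\nabla y(0)\|_2^2$$

then bounds $\|\partial_ty\|_2$ and $\|\nabla^2y\|_2$ by $\mathrm{poly}$, for $y=u^\sharp$ and $y=z$.

**Step 2: quantitative compactness.** Call $y\in L^2(Q)$ *approximable* if, for every $s\in(0,1)$, there is $y_s$ with

$$\|y-y_s\|_2\le s,\qquad\|y_s\|_{C^1}\le(\eta s)^{-p},$$

where $p$ depends only on $d$. We use two facts.

First, $y$ is approximable if $\|y\|_2+\|\nabla y\|_2+\|\partial_ty\|_{L^2H^{-1}}\le\mathrm{poly}$. This is the Aubin–Lions argument with rates. Truncation at spatial frequency $k$ costs $\mathrm{poly}/k$ in $L^2$ and leaves a function with $H^1(Q)$ norm at most $k\cdot\mathrm{poly}$. That function can be reflected in time and mollified. Consequently, $u$, $z$, $\nabla u^\sharp$ and $\nabla z$ are approximable.

Second, approximability is preserved by sums and by composition with fixed $C^1$ maps of bounded derivative. It is also preserved by multiplication by an approximable $b$ with $\|b\|_\infty\le\mathrm{poly}$, because

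$$\|by-b_{s'}y_s\|_2\le\|b\|_\infty s+\|y_s\|_\infty s'.$$

Inserting $\nabla u=\nabla u^\sharp+\nabla\ell$ in Eq. 11, we obtain

$$Pz=G+G',\qquad G\text{ approximable},\qquad\|G'\|_2\le C\Gamma\|\nabla\ell\|_2.$$

**Step 3: mollification.** Extend $z$ to negative times by $\tilde g$. The extension has no jump at $t=0$, so $Pz=G+G'$ remains valid if $G$ is extended by $-\nu\Delta\tilde g$ and $G'$ by zero. Let $\rho_h$ be a space-time mollifier of scale $h$, supported in $0<t<h$, and set $v=z*\rho_h$. Then

$$\|v\|_\infty\le\Gamma,\qquad\|v\|_{C^3}\le C\Gamma h^{-3},\qquad\|v(0)-\tilde g\|_{C^1}\le h\cdot\mathrm{poly}.$$

Suppose $y$ is approximable and its extension to negative times is bounded by $\mathrm{poly}$. Treating $t<h$ separately gives

$$\|y*\rho_h-y\|_{L^2(Q)}\le2s+(\eta s)^{-p'}\sqrt h$$

for some $p'=p'(d)$. By choosing $s$ and then $h$, this can be made smaller than any prescribed $1/\mathrm{poly}$, with $1/h\le\mathrm{poly}$. We apply it to $G$, $z$ and $\nabla z$.

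Since $\mathcal N_u[z]=0$,

$$\mathcal N_u[v]=P(v-z)+\sum_if_i'(u)\partial_i(v-z)+\sum_if_i''(u)[\partial_iu^\sharp+\partial_i\ell,\,v-z].$$

The contributions of $G'$ and $\nabla\ell$ have norm at most $C\Gamma\|\nabla\ell\|_2$. The contribution of $\nabla u^\sharp$ is at most $C\Gamma s+C(\eta s)^{-p}\|v-z\|_2$ for every $s$. The other terms are mollification errors. For a suitable $h$ with $1/h\le\mathrm{poly}$, we therefore have

$$\mathcal E(v)\le C\Gamma\|\nabla\ell\|_2+\sqrt\eta/50.$$

In case (II), the first term vanishes. In case (I), we use Eq. 10 and

$$C\Gamma(\nu\lambda)^{-1/2}\le C\sqrt\nu\le1/8.$$

In both cases, $\phi(u)\ge\eta/2$ implies $\mathcal E(v)\le\frac14\sqrt{\phi(u)}$. Finally,

$$|\mathcal E(v')-\mathcal E(v)|\le C\big(1+\|\nabla u\|_2+\sqrt\lambda\big)\|v'-v\|_{C^2}.$$

For large enough $M=\mathrm{poly}$, this gives $\mathcal E(v')\le\frac12\sqrt{\phi(u)}$ whenever $\|v'-v\|_{C^2}\le1/M$. Eq. 9 completes the proof. ∎

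## C Proof of Lemma 3

**Step 1: an approximate identity.** Since $\sigma'$ is bounded and $\sigma$ is not affine, $\sigma'''$ does not vanish identically. Choose $\psi_0\in C_c^\infty(\mathbb R)$ with $\int\sigma\psi_0'''\ne0$. Let $G_s$ be the centered Gaussian density of variance $2s$, and define

$$\Theta(s)=\int\sigma\,(\psi_0'''*G_s).$$

The heat equation and one integration by parts give

$$\Theta^{(j)}(s)=-\int\sigma'\,\big(\psi_0*G_s^{(2j+2)}\big)=O(s^{-j-1})\qquad(s\to\infty).$$

Thus $k(y)=\Theta^{(D/2)}(|y|^2/2)$ satisfies $|k(y)|\le C(1+|y|)^{-D-2}$ on $\mathbb R^D$. Polar coordinates and repeated integration by parts give $\int k=(-2\pi)^{D/2}\Theta(0)\ne0$. Rescale $\psi_0$ so that $\int k=1$, and put $k_\omega(y)=\omega^Dk(\omega y)$.

Let $\psi=\psi_0^{(D+3)}$, and let $\pi_\omega$ be the density of $b_j^0$. Define

$$\Psi_j(y')=\omega^D\,\psi(w_j^0\cdot y'+b_j^0)/\pi_\omega(b_j^0).$$

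Integrating first in $b_j^0$ and then in $w_j^0$ yields

$$\mathbb E\big[\sigma(w_j^0\cdot y+b_j^0)\Psi_j(y')\big]=\int\sigma\,\big(\psi*G_{\omega^2|y-y'|^2/2}\big)=k_\omega(y-y').$$

**Step 2: sampling.** Let $\mathbb B$ be the ball of radius $1/2$ in $\mathbb R^D$. If $y'\in\mathbb B$ and $\Psi_j(y')\ne0$, then $|b_j^0|\le|w_j^0|/2+C$. In that event,

$$1/\pi_\omega(b_j^0)\le C\omega\, e^{|w_j^0|^2/(4\omega^2)}.$$

In a second moment, one factor $1/\pi_\omega$ cancels against the density of $b_j^0$, and the other is integrable in $w_j^0$. Hence $\mathbb E[\Psi_j(y')^2(1+|\xi_j^0|)^2]\le C\omega^p$.

By independence and Markov's inequality, with probability at least $1-\eta/2$ the three quantities

$$\frac1m\sum_j(1+|\xi_j^0|)^6,\qquad\frac1m\sum_j\|\Psi_j\|_{L^2(\mathbb B)}^2,$$

$$m\,\Big\|\frac1m\sum_j\sigma(w_j^0\cdot\gamma+b_j^0)\Psi_j(y')-k_\omega(\gamma-y')\Big\|_{L^2(Q\times\mathbb B)}^2$$

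are at most $\Pi$. We work on this event and enlarge $\Pi$ as needed.

Item 1 follows from $\sum_j|\xi_j-\xi_j^0|^6\le R^6\le m$, from the bound $C(1+|\xi_j|)^3$ on the $C^3$ norm of a neuron, and from Cauchy–Schwarz.

**Step 3: approximation.** The map $\gamma$ embeds $Q$ in the closed ball of radius $1/4$. Hence $v=\tilde v\circ\gamma$ for some $\tilde v\in C_c^3(\mathbb B)$ with $\|\tilde v\|_{C^3}\le C\|v\|_{C^3}$. Set

$$\bar a_j=m^{-1/2}\int\Psi_j\tilde v,\qquad e=\hat u_{\bar a,\xi}-(k_\omega*\tilde v)\circ\gamma.$$

Then $\|\bar a\|$ and $\|e\|_{C^3}$ are at most $\Pi\|v\|_{C^3}$. Replacing $\xi$ by $\xi^0$ changes the output by at most $C\|\bar a\|R/\sqrt m$. Together with Step 2, this gives $\|e\|_2\le\Pi\|v\|_{C^3}R/\sqrt m$.

Apply the Gagliardo–Nirenberg inequality

$$\|e\|_{C^2}\le C\|e\|_2^{\theta}\|e\|_{C^3}^{1-\theta},\qquad\theta=2/(d+7).$$

Since $\int|y||k(y)|\,dy<\infty$, we also have $\|k_\omega*\tilde v-\tilde v\|_{C^2}\le C\|v\|_{C^3}/\omega$. These two bounds prove item 2. ∎

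## D Proofs of Theorems 2 and 3

**Step 1: parameters.** Take $M$ from Theorem 1. Choose $\omega=\eta^{-p_1}$ so that the term $C/\omega$ in Lemma 3 is at most $1/(2M^2)$. Put $M_1=\Pi M$ and $\Phi=2\lambda A^2$. Choose $\tau_0=\eta^{-p_0}$ and $R$ with

$$\tau_0>\max\big(128M_1^2\Phi/\eta^2,\ 8\Phi/\eta\big),\qquad R=1+\sqrt{2(\tau_0+1)\Phi}.$$

These quantities are at most $\mathrm{poly}$ and do not depend on $m$ or $N$. Let $\mathcal B$ be the ball of radius $R$ around $\mathcal W^0$.

Once $m$ exceeds a polynomial threshold, Theorem 1 and Lemma 3 give the following. At each $\mathcal W\in\mathcal B$ whose output lies in $\mathcal U$ and has loss at least $\eta/2$, there is $\bar a$ with

$$\|\bar a\|\le M_1,\qquad\langle\nabla_a\phi(\mathcal W),a-\bar a\rangle\ge\eta/2.\tag{12}$$

**Step 2: smoothness.** Each space-time derivative of $\hat u$ of order at most two has the form $m^{-1/2}\sum_ja_j\varphi(\xi_j;t,x)$. The function $\varphi$ and its first two derivatives in $\xi_j$ are bounded by $C(1+|\xi_j|)^2$.

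On $\mathcal B$, Lemma 3 gives

$$\frac1m\sum_j(1+|\xi_j|)^4\le\Pi,\qquad m^{-1/2}\max_j(1+|\xi_j|)^2\le\Pi.$$

The values of these derivatives of $\hat u$, their gradients in $\mathcal W$, and their block-diagonal Hessians in $\mathcal W$ are therefore bounded by $\mathrm{poly}$. By the chain rule, so are $\nabla\hat\phi$ and $\nabla^2\hat\phi$.

Choose $\alpha=\eta^{p_2}\le1$ so that $\alpha\|\nabla\hat\phi\|\le1$ and $\alpha\|\nabla^2\hat\phi\|\le1$ on $\mathcal B$. Set $p_3=p_0+p_2$. Then $\tau=K\alpha$ lies in $[\tau_0,\tau_0+1]$.

**Step 3: quadrature.** On $\mathcal B$, the loss and its derivatives in unit directions of $a$ are sums of integrals $\int\zeta y$ with $\|y\|_{C^1}\le\mathrm{poly}$. Here $\zeta$ belongs to a fixed finite list of functions bounded by $\mathrm{poly}$. The list consists of $1$ on $Q$ and the components of $1,g,|g|^2$ on $\mathbb T^d$, together with $\varrho,\varrho g',\varrho|g'|^2$ in case (II).

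Let $\mu$ and $\mu_N$ be the uniform and empirical measures. Partition the domain into cubes $E$ of side $s$. The quadrature error is at most

$$C\|y\|_{C^1}\Big(s\|\zeta\|_\infty+\sum_E\Big|\int_E\zeta\,d(\mu_N-\mu)\Big|\Big).$$

The sum does not depend on $y$, and its expectation is at most $\|\zeta\|_\infty(s^{d+1}N)^{-1/2}$. Take $s$ of order $N^{-1/(d+3)}$ and apply Markov's inequality. Once $N$ exceeds a polynomial threshold, with probability at least $1-\eta/2$,

$$\sup_{\mathcal B}\big(|\hat\phi-\phi|+\|\nabla_a\hat\phi-\nabla_a\phi\|\big)\le\beta:=\min\Big(\lambda A^2,\frac{\eta}{4(R+M_1)}\Big).\tag{13}$$

Choose $p_4$ so that both thresholds are met.

**Step 4: descent.** Write $d_k=\nabla\hat\phi(\mathcal W^k)$. By Eq. 13, $\hat\phi(\mathcal W^0)\le\Phi$. Suppose that $k<K$ and that the iterates up to step $k$ are within distance $R-1$ of $\mathcal W^0$. The next step stays in $\mathcal B$, and each step so far decreases $\hat\phi$ by at least $\frac\alpha2\|d_i\|^2$. Hence

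$$\alpha\sum_{i\le k}\|d_i\|^2\le2\Phi,\qquad\alpha\sum_{i\le k}\|d_i\|\le\sqrt{2\tau\Phi}\le R-1.\tag{14}$$

By induction, this holds for all $k<K$. Every iterate also satisfies $\phi\le\lambda A^2+2\beta$, so its output lies in $\mathcal U$.

Suppose that $\phi(\mathcal W^k)\ge\eta/2$ for every $k<K$. Eqs. 12 and 13 give

$$\langle\nabla_a\hat\phi(\mathcal W^k),a^k\rangle\ge\eta/4-M_1\|d_k\|.$$

Consequently,

$$\|a^{k+1}\|^2\le\|a^k\|^2-\alpha\eta/2+2\alpha M_1\|d_k\|+\alpha^2\|d_k\|^2.$$

Summing, and using $a^0=0$ and Eq. 14, we obtain

$$\tau\eta/2\le2M_1\sqrt{2\tau\Phi}+2\Phi.$$

By the choice of $\tau_0$, each term on the right is less than $\tau\eta/4$. This is a contradiction. Some iterate therefore has $\phi<\eta/2$. Since $\hat\phi$ is non-increasing, $\phi(\mathcal W^K)\le\eta/2+2\beta\le\eta$. This proves Theorem 2.

For Theorem 3, the choice $\eta=\nu^{13}$ gives $\eta/\min(1,\lambda)\le\nu$. Lemma 2 bounds the error by $C\nu^{1/4}=C\varepsilon^{5/4}$, which is at most $\varepsilon$ for small $\varepsilon$. ∎

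## E Proof of Theorem 4

Take $A\ge\|u_0\|_\infty+\operatorname{Lip}(u_0)+|H(0)|$, so that $\phi(0)\le A^2$. Constants now depend on $H$ in place of $f$. Define $\tilde g$, $\ell$ and $u^\sharp$ as in case (I) of Appendix B. The Newton iterate solves

$$Pz=-H'(\nabla u)\cdot\nabla z+\big(H'(\nabla u)\cdot\nabla u-H(\nabla u)\big).$$

The last term is bounded, so the maximum principle gives $\|z\|_\infty\le C$. Testing with $z$ then gives $\|\nabla z\|_2+\|Pz\|_2\le C/\nu$. Also, $\|Pu\|_2\le C$ because $H$ is bounded. As before, $\nabla z$ and $\nabla u^\sharp$ are approximable.

For any fixed $F\in C_c^\infty$, the function $F(\nabla u)$ is approximable too. Indeed, smoothly cutting off $\nabla\ell$ on $t\le s^2$ changes $F(\nabla u^\sharp+\nabla\ell)$ by at most $Cs$ in $L^2$. By heat smoothing, the cut-off version of $\nabla\ell$ has $C^1$ norm at most $(\eta s)^{-p}$.

Hence $Pz$ is approximable. For $v=z*\rho_h$,

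$$\mathcal N_u[v]=P(v-z)+H'(\nabla u)\cdot\nabla(v-z)$$

consists only of mollification errors. Thus $\mathcal E(v)\le\sqrt\eta/50$ for some $h$ with $1/h\le\mathrm{poly}$, and Theorem 1 follows from Eq. 9 as before. The proof of Theorem 2 is unchanged.

Let $u^\nu$ be the viscous solution with data $u_0$. The error $e=u-u^\nu$ satisfies $Pe+B\cdot\nabla e=\mathcal D[u]$ with bounded $B$. Solve

$$\partial_ty+\nu\Delta y+\operatorname{div}(By)=0$$

backwards from $y(T)=\operatorname{sgn}e(T)$. The $L^1$ contraction and Lemma 4(a) give $\|y\|_\infty\le C\nu^{-d}$. By duality,

$$\|e(T)\|_1=\int e(0)y(0)+\int_0^T\!\!\int\mathcal D[u]\,y\le C\nu^{-d}\sqrt{\phi(u)}.$$

For Lipschitz data, $\|u^\nu-u^*\|_\infty\le C\sqrt\nu$ [Crandall and Lions, 1984]. With $\eta=\nu^{2d+1}$ and $\nu=\varepsilon^3$, the total error is at most $C\varepsilon^{3/2}\le\varepsilon$. ∎

## F Proof of Proposition 1

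Choose $E$ with $E'\in C_c^\infty$ and $E'(v)=v$ on $[-1,1]$, and let $F'=E'f'$. Both $E$ and $F$ are Lipschitz. For $r=\partial_tu+\partial_xf(u)$, the chain rule gives

$$\partial_tE(u)+\partial_xF(u)=E'(u)r.$$

For $|x|<1/4$ and $0<t<1/4$, we have $u^*=-\operatorname{sgn}x$. In this region,

$$\partial_tE(u^*)+\partial_xF(u^*)=-\tfrac23\delta_{x=0}.$$

Subtract the identities and test with $\chi_1(t)\chi_2(x/s)$. Here $\chi_1$ and $\chi_2$ are fixed non-negative bump functions, with $\chi_1$ supported in $(0,1/4)$ and $\chi_2(0)=1$. For small $s$, this gives

$$c\le C\varepsilon/s+C\sqrt s\,\|r\|_2.$$

Taking $s=2C\varepsilon/c$ proves the claim. ∎
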